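# Mining of Frequent Graph Structured Patterns without Block Preservation: A Dichotomy between Two and Three Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph pattern is a graph with structured variables. Each variable is attached to some vertices, called its ports, and stands for an arbitrary connected graph. Sasaki, Yamasaki, Shoudai and Uchida enumerated the frequent patterns of outerplanar graphs when variables have at most two ports and lie outside all blocks. We allow variables anywhere, and determine the complexity of the problem for every fixed bound $r\ge2$ on the number of ports and every minor-closed class of data graphs that contains the outerplanar graphs. If $r=2$ and the class excludes some minor, the frequent patterns can be enumerated with polynomial delay and polynomial space. In every other case, with an unbounded alphabet of vertex labels, there is no output-polynomial algorithm unless P = NP. For $r\ge3$, hardness also holds for planar patterns in planar graphs of maximum degree four over a finite alphabet. In contrast, outerplanar patterns with any fixed number of ports can be mined with polynomial delay from all graphs of bounded degree.

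**Keywords.** graph mining, graph structured pattern, polynomial delay, excluded minor, complexity dichotomy.

## 1 Introduction

Chemical compounds, maps and many other kinds of semi-structured data are graphs. Two such graphs often share an overall shape while differing in their parts. Graph patterns with structured variables [17] describe this situation. A pattern *matches* a graph if the graph is obtained by substituting a connected graph for each variable.

Sasaki et al. [13] introduced *block preserving outerplanar graph patterns*, and showed that the frequent ones can be enumerated in incremental polynomial time. Their variables have one or two ports and never lie on a cycle. Hence a ring system must be either copied exactly or hidden completely in a variable, and no pattern can express a ring of unspecified length. They proposed two directions for further work: variables with three ports, and wider classes of data such as planar graphs.

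The goal of this paper is to determine how far such mining can be extended when variables may occur anywhere. Let $\mathcal C$ be a minor-closed class containing all outerplanar graphs, and let $r\ge2$ be a fixed bound on the number of ports. Our main result, Theorem 7, is the following dichotomy for data in $\mathcal C$ with unrestricted labels.

- If $r=2$ and $\mathcal C$ is not the class of all graphs, the frequent patterns can be enumerated with polynomial delay and polynomial space. This covers planar graphs, bounded genus and bounded treewidth, with no bound on degrees.
- Otherwise they cannot be enumerated in output-polynomial time unless P = NP. In particular, three ports are intractable already on outerplanar data.

For $r\ge3$ we also consider data of bounded degree, such as molecules. There, outerplanar patterns can be mined with polynomial delay (Theorem 3), whereas planar patterns cannot be mined in output-polynomial time unless P = NP (Theorem 5).

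The reason for the dichotomy is as follows. With two ports, each large indecomposable part of a pattern is determined by any single graph that the pattern matches, up to polynomially many choices. Candidates can therefore be read from the data. With three ports, it is NP-hard even to decide whether any frequent pattern exceeds a certain constant size.

As related work, Horváth et al. [6] mined frequent subgraphs of tenuous outerplanar graphs under block and bridge preserving embeddings. Horváth and Ramon [5] obtained incremental polynomial time for frequent connected subgraphs of bounded treewidth graphs, although subgraph isomorphism is NP-complete there. Thus hardness of matching, such as that of Miyahara et al. [11] for tree patterns with four ports, does not by itself give hardness of mining. Yamasaki et al. [18] studied the learning of block preserving patterns, and Takami et al. [14] treated two-terminal series parallel patterns.

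Our matching algorithm follows the decomposition into triconnected components [4, 16], and needs graph isomorphism restricted by lists. Klavík et al. [7] solved the latter problem for planar graphs, using the same decomposition, and for bounded treewidth. They left excluded minors open and suggested Grohe's treelike decompositions [3] as a tool. Lemma 4 carries out this suggestion.

Section 2 defines patterns and the mining problem. Section 3 describes the structure of two-port patterns, and Section 4 gives the matching algorithm. Section 5 presents the enumeration algorithms. Section 6 proves the hardness results and the dichotomy.

## 2 Graph Pattern

All graphs are finite and simple. Data graphs are connected, with vertex labels from an infinite alphabet $\Lambda$ and edge labels from an infinite alphabet $\Delta$. Membership in a graph class ignores labels. For a vertex set $K$, we write $N(K)$ for the set of its neighbors outside $K$.

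**Definition 1 (Graph pattern).** A *pattern* is a triple $p=(V,E,H)$, where $(V,E)$ is a nonempty labeled graph and $H$ is a set of nonempty subsets of $V$, called *variables*. The elements of a variable are its *ports*. A variable with one port is *terminal*. An *$r$-port pattern* has at most $r$ ports in each variable. Edges and variables are together called *items*.

The *incidence graph* $I(p)$ is obtained from $(V,E)$ by adding, for each variable, a node adjacent to its ports. We require $I(p)$ to be connected. We call $p$ *planar* or *outerplanar* if $I(p)$ is so. Subdividing the edges of $E$ in $I(p)$ gives a bipartite graph $I^*(p)$ on the vertices and items.

As in [13], different variables are substituted independently. Variables are written as lists in [13]. We use sets, since the order of the ports does not affect which graphs are matched. Isomorphisms preserve labels, edges and variables. A data graph is a pattern without variables.

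**Definition 2 (Realization).** A *realization* of $p$ in $G$ consists of an injection $\varphi:V\to V(G)$ and a connected subgraph $G_h$ for each $h\in H$, such that:

1. $\varphi$ preserves vertex labels and maps each edge to an edge with the same label;
2. $V(G_h)\cap\varphi(V)=\varphi(h)$, and $G_h$ has no edge of $\varphi(E)$;
3. each vertex outside $\varphi(V)$ and each edge outside $\varphi(E)$ lies in exactly one $G_h$.

We say that $p$ *matches* $G$ if a realization exists.

Here $G_h$ is the graph substituted for $h$. For a terminal variable it may be a single vertex, so adding a terminal variable preserves all matches.

Let $W$ be a set of items forming a connected subpattern of $p$. Let $h$ be a nonempty set of vertices of this subpattern that includes all those lying in an item outside $W$. To *absorb $W$ into $h$* is to delete $W$, delete the vertices of the subpattern outside $h$, and add the variable $h$ if it is absent.

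**Lemma 1.** *Consider a realization of $p$ in $G$.*

1. *Each component $K$ of $G-\varphi(V)$ lies, with all its incident edges, in a single $G_h$. In particular, $N(K)\subseteq\varphi(h)$.*
2. *Every pattern obtained from $p$ by an absorption matches $G$.*

*Proof.* A vertex outside $\varphi(V)$ belongs to only one $G_h$, which must then contain all its edges. This gives (1). For (2), the union of the images of the items in $W$ is connected and meets the image of the remaining vertices exactly in $\varphi(h)$. Use this union as $G_h$, or add it to $G_h$ if $h$ is already present. ∎

Let $D$ be a nonempty finite list of data graphs and let $0<t\le1$ be rational. A pattern is *frequent* if it matches at least $t|D|$ members of $D$.

**Frequent Graph Pattern Problem, FGP$(\mathcal C,r)$**
**Input:** A list $D$ of data graphs in $\mathcal C$ and a threshold $t$.
**Output:** All frequent $r$-port patterns, once each up to isomorphism.

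An algorithm has *polynomial delay* if the time before the first output, between outputs, and after the last output is polynomial in the input size. It is *output-polynomial* if its total time is polynomial in the sizes of the input and the output.

## 3 Fragments and Cores of Two-Port Patterns

In this section and the next, all patterns are 2-port patterns. A *link* is an edge or a variable with two ports. The *skeleton* of $p$ is the simple graph on $V(p)$ in which two vertices are adjacent if a link joins them.

**Definition 3 (Fragment).** Let $\emptyset\ne S\subseteq V(p)$. An *$S$-fragment* is either a single link with both ends in $S$, or the subpattern formed by all items that meet one component $K$ of the skeleton minus $S$. In the second case the fragment is *proper* and $K$ is its *interior*. The *attachments* of a fragment $P$ form the set $\mathrm{att}(P)=V(P)\cap S$.

A fragment $P$ of a pattern *fits* a fragment $B$ of a graph *via* $\psi$ if $\psi$ maps $\mathrm{att}(P)$ bijectively onto $\mathrm{att}(B)$ and this bijection extends to a realization of $P$ in $B$.

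Fragments are bridges in the sense of Tutte. We avoid that word because it means a cut edge in [13].

**Lemma 2.** *A label-preserving injection $\psi:S\to V(G)$ extends to a realization of $p$ in $G$ if and only if there is an injection $P\mapsto B_P$ from the $S$-fragments of $p$ to the $\psi(S)$-fragments of $G$ such that:*

1. *every $P$ fits $B_P$ via $\psi$;*
2. *every other $\psi(S)$-fragment $B$ satisfies $\mathrm{att}(B)\subseteq\psi(h\cap S)$ for some variable $h$ of $p$.*

*Proof.* Given such an injection, combine the realizations in (1) and substitute single vertices for the terminal variables on $S$. Then add each fragment in (2) to the corresponding $G_h$. The result is a realization of $p$.

Conversely, take a realization extending $\psi$. For an $S$-fragment $P$, let $G_P$ be the union of the images of its items. A vertex of $G_P$ outside $\psi(S)$ has all its edges in $G_P$, so $G_P$ is a union of $\psi(S)$-fragments. Distinct graphs $G_P$ are edge-disjoint. There are three cases.

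- If $P$ is an edge, put $B_P=G_P$.
- If $P$ is a variable, then $G_P$ is connected and so contains a fragment with both attachments. Choose one as $B_P$. The others satisfy (2).
- If $P$ has interior $K$, then $\varphi(K)$ lies in one component of $G-\psi(S)$. Let $B_P$ be the fragment of that component. It contains the images of all edges of $P$ and of all variables contained in $K$. Consider a variable $h=\{u,w\}$ with $u\in S$ and $w\in K$. Each component of $G_h-\psi(u)$ that avoids $\varphi(w)$ gives a fragment attached only at $\psi(u)$, which satisfies (2). Removing these components leaves a realization of $P$ in $B_P$.

Every fragment outside all the graphs $G_P$ lies in $G_h$ for a terminal variable $h\subseteq S$, and so satisfies (2). ∎

**Definition 4 (Core).** Let $P$ be a proper fragment with exactly two attachments $u,v$. A set $S$ with $\{u,v\}\subsetneq S\subseteq V(P)$ is *admissible* if every $S$-fragment of $P$ has at most two attachments. Its *torso* $T(P,S)$ is the graph on $S$ in which $x,y$ are adjacent if some $S$-fragment has attachment set $\{x,y\}$. An admissible set $S$ is a *core* if $|S|\ge4$ and $T(P,S)+uv$ is 3-connected.

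The set $V(P)$ is admissible. For admissible $S$, no $S$-fragment has all its attachments in $\{u,v\}$. Indeed, $P$ has no link $uv$, and its interior is connected and meets $S$.

**Lemma 3.** *Let $P$ be as in Definition 4.*

1. *Every minimal admissible set has three elements or is a core.*
2. *$P$ has at most one core. In polynomial time we can find it or report that there is none.*
3. *Suppose that $S$ is the core of $P$ and that $P$ fits $B$ by a realization $\varphi$. Then $\varphi(S)$ is the core of $B$, and $\varphi$ is an isomorphism between the torsos.*

*Proof.* (1) Let $S$ be admissible, with at least four elements, and not a core. Then deleting some two-element set $Z$ disconnects $T(P,S)+uv$. Since $uv$ is an edge, some resulting component $C$ contains neither $u$ nor $v$. The set $S\setminus C$ contains $u,v$ and has at least three elements. Each of its fragments is an $S$-fragment or has all its attachments in $Z$. So $S$ is not minimal.

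(2) Let $S$ be a core and let $w\in V(P)\setminus\{u,v\}$. We claim that $w\notin S$ if and only if some set $Z\ne\{u,v\}$, with $|Z|\le2$ and $w\notin Z$, separates $w$ from $\{u,v\}\setminus Z$ in the skeleton.

If $w\notin S$, take for $Z$ the attachments of the $S$-fragment containing $w$. Now let $w\in S$ and consider any $Z$ of the stated form. Each element of $Z$ is a vertex of the torso or lies in the interior of just one $S$-fragment. Deleting $Z$ therefore destroys at most two elements, vertices or edges, of the 3-connected graph $T(P,S)+uv$, and what remains is connected. A shortest remaining path from $w$ to the nonempty set $\{u,v\}\setminus Z$ does not use $uv$. It expands through fragments to a path in the skeleton avoiding $Z$.

The claim determines $S$. We compute the set that it describes and test whether this set is a core.

(3) Apply Lemma 2 to $P$, $B$ and $S$. Every $\varphi(S)$-fragment has at most two attachments. Moreover, the two-element attachment sets are exactly the images of the edges of $T(P,S)$. For fragments in condition (2), this holds because a two-port variable contained in $S$ is itself an $S$-fragment. ∎

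## 4 Matching Algorithm for Two-Port Graph Patterns

Fix $k\ge4$. Subdividing edges and adding leaves do not create a $K_k$ minor. We use the following form of Grohe's theorem that classes with an excluded minor admit ordered treelike decompositions definable in inflationary fixed-point logic [3, Chapters 4, 7 and 17]. The time bound and property (e) are consequences of definability.

**Fact 1 (Grohe).** *Given a connected $K_k$-minor-free graph $G$, one can compute in polynomial time an acyclic digraph and, for each node $\tau$, sets $\sigma(\tau),\alpha(\tau)\subseteq V(G)$ and a linear order on $\beta(\tau)$, where*
$$\gamma(\tau)=\sigma(\tau)\cup\alpha(\tau),\qquad \beta(\tau)=\gamma(\tau)\setminus\bigcup_{\nu\text{ child of }\tau}\alpha(\nu),$$
*such that the following hold.*

- *(a) $\sigma(\tau)\cap\alpha(\tau)=\emptyset$ and $N(\alpha(\tau))\subseteq\sigma(\tau)$.*
- *(b) If $\nu$ is a child of $\tau$, then $\alpha(\nu)\subseteq\alpha(\tau)$ and $\gamma(\nu)\subseteq\gamma(\tau)$.*
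- *(c) Two children $\nu_1,\nu_2$ of a node either are parallel, meaning that they have the same $\sigma$ and the same $\alpha$, or satisfy $\gamma(\nu_1)\cap\gamma(\nu_2)=\sigma(\nu_1)\cap\sigma(\nu_2)$.*
- *(d) There is a top node, that is, a node with $\sigma=\emptyset$ and $\alpha=V(G)$.*
- *(e) Every isomorphism between two input graphs induces an isomorphism between their digraphs that respects $\sigma$, $\alpha$ and the orders.*

**Lemma 4.** *Given connected graphs $G,G'$, with $G'$ being $K_k$-minor-free, and lists $L(x)\subseteq V(G')$ for $x\in V(G)$, one can decide in polynomial time whether some isomorphism maps every $x$ into $L(x)$.*

*Proof.* Reject if $G$ has a $K_k$ minor, which can be tested in polynomial time [12]. Otherwise apply Fact 1 to both graphs.

By (a)–(c), the set $\beta(\tau)$ contains $\sigma(\tau)$ and contains $\sigma(\nu)$ for every child $\nu$. Also, $\gamma(\tau)$ is the disjoint union of $\beta(\tau)$ and the sets $\alpha(\nu)$, taken once for each parallel class of children.

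For nodes $\tau,\tau'$ of the two digraphs with $|\beta(\tau)|=|\beta(\tau')|$, let $f_{\tau\tau'}:\beta(\tau)\to\beta(\tau')$ be the order-preserving bijection. Treating children first, *mark* $(\tau,\tau')$ if both of the following hold.

- $f_{\tau\tau'}$ is an isomorphism of the induced subgraphs, respects the lists, and maps $\sigma(\tau)$ onto $\sigma(\tau')$.
- There is a bijection between the parallel classes of children of $\tau$ and of $\tau'$ such that corresponding classes contain a marked pair $(\nu,\nu')$ with $f_{\nu\nu'}=f_{\tau\tau'}$ on $\sigma(\nu)$.

The second condition is a bipartite matching problem, so marking takes polynomial time.

If $(\tau,\tau')$ is marked, then $f_{\tau\tau'}$ extends to a list-respecting isomorphism $G[\gamma(\tau)]\to G'[\gamma(\tau')]$. Indeed, by induction the chosen pairs of children have such extensions. They agree with $f_{\tau\tau'}$ on the sets $\sigma(\nu)$, and every edge meeting $\alpha(\nu)$ lies within $\gamma(\nu)$. So the maps combine.

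Conversely, if $\pi$ is a list-respecting isomorphism, then (e) and induction show that every pair $(\tau,\pi\tau)$ is marked. Hence we accept exactly when a pair of top nodes is marked. ∎

**Matching Problem**
**Input:** A 2-port pattern $p$ and a $K_k$-minor-free data graph $G$.
**Problem:** Does $p$ match $G$?

We fill a table that records whether $P$ fits $B$ via $\psi$. Here $P$ and $B$ range over the fragments of $p$ and $G$ with at most two attachments, and $\psi$ over the bijections between their attachments. A proper fragment is determined by its attachments and one interior vertex, so the table has polynomial size. Entries in which $P$ or $B$ is a single link are immediate. We compute the others in increasing order of the size of the interior of $P$.

In each case we apply Lemma 2 to $P$ and $B$, with a set $S\supsetneq\mathrm{att}(P)$ whose fragments have at most two attachments. These are smaller fragments of $p$, so their entries are known. Once $\psi$ is extended to $S$, Lemma 2 asks for a bipartite matching that covers all $S$-fragments and all $\psi(S)$-fragments violating (2). Its existence can be decided in polynomial time.

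**One attachment.** Let $S$ consist of the attachment and any interior vertex. Try every image of that vertex.

**An admissible set of size three.** Let $S$ be such a set, and try every image of its third vertex.

**Otherwise.** By Lemma 3, $P$ has a core $S$. Reject unless $B$ has a core $S'$. By Lemma 3(3), we need only consider isomorphisms $T(P,S)\to T(B,S')$ that extend $\psi$.

For such an isomorphism, the condition of Lemma 2 splits into independent conditions, one for each attachment set. The condition for $\{x\}$ depends only on the image of $x$. The condition for a torso edge $\{x,y\}$ depends only on the images of $x$ and $y$. We can therefore compute lists of permitted images for all vertices and oriented edges, also enforcing labels and agreement with $\psi$.

Subdivide each edge of both torsos twice, and let the two new vertices represent its two orientations. All lists are now vertex lists. Since $T(B,S')$ is a minor of $G$, Lemma 4 decides the entry.

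Finally, apply Lemma 2 to $p$ and $G$, with $S$ a single vertex and every possible image. This proves the following theorem.

**Theorem 1.** *For every fixed $k$, the Matching Problem for 2-port patterns and $K_k$-minor-free graphs is solvable in polynomial time.*

## 5 Pattern Enumeration Algorithms for Frequent Graph Pattern Problem

We use the reverse search method of Avis and Fukuda [1] in the following form.

**Lemma 5.** *Let the solutions of an enumeration problem be patterns of polynomial size whose graphs $I^*(p)$ exclude a fixed minor. Suppose that the following can be done in polynomial time.*

1. *Test whether a pattern is a solution.*
2. *List certain solutions, called roots.*
3. *Compute for every other solution a parent solution, so that a root is always reached after polynomially many steps.*
4. *List, for a solution $p$, candidates that include up to isomorphism every solution with parent $p$.*

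*Then the solutions can be enumerated up to isomorphism with polynomial delay and polynomial space.*

*Proof.* Color each node of $I^*(p)$ by its kind and label, number the colors available in the input $1,2,\dots$, and attach $i+1$ leaves to each node of color $i$. The resulting unlabeled graph determines $p$ and excludes a fixed minor. Such graphs have canonical labelings computable in polynomial time [10, Theorem 1.1]. Hence solutions have canonical forms computable in polynomial time.

Applying the parent rule to canonical forms arranges the isomorphism classes in a forest of polynomial depth. To find the children of $p$, test the candidates, canonize those that are solutions, remove duplicates, and keep those whose parent is isomorphic to $p$. A depth-first traversal has polynomial delay and uses polynomial space. ∎

### 5.1 Two ports and an excluded minor

Let the graphs in $D$ be $K_k$-minor-free. The skeleton of a frequent 2-port pattern $p$ is a minor of a data graph. Hence $I^*(p)$, which arises by doubling some edges, subdividing and adding leaves, is also $K_k$-minor-free. Frequency is tested by Theorem 1.

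**Roots and parents.** The roots are the frequent patterns consisting of one vertex with a terminal variable. For any other frequent $q$, use the first applicable rule.

1. If $q$ has an edge, absorb it into the variable on its two ends.
2. If some vertex has no terminal variable, add one.
3. Among the proper fragments with at most two attachments, choose $P$ with smallest interior, and absorb it into $\mathrm{att}(P)$.

The parent is frequent by Lemma 1. Rule 3 decreases the number of vertices, and Rules 1 and 2 never apply after it. So a root is reached in polynomially many steps.

**Candidates.** A *piece* is one of the following vertex-labeled graphs with distinguished vertices:

- an edge with one end distinguished, or a path of length two with both ends distinguished, with labels occurring in $D$;
- the torso of the core of a fragment $B$ of a graph in $D$, with the two attachments of $B$ distinguished.

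By Lemma 3(2), all pieces can be listed in polynomial time. The candidates for $p$ are obtained by one of three operations.

1. Add an edge, with a label occurring in $D$, between the ports of a two-port variable. Keep or delete that variable.
2. Delete a terminal variable.
3. Identify the distinguished vertices of a piece with the ports of a variable $h$. Turn the edges of the piece into variables and give each new vertex a terminal variable. Keep or delete $h$.

**Lemma 6.** *Every frequent 2-port pattern other than a root is a candidate for its parent.*

*Proof.* This is clear for Rules 1 and 2. For Rule 3, it suffices to show that the skeleton of $P$ is a piece. This is immediate if its interior is one vertex, so suppose that the interior is larger.

If $P$ had one attachment $u$, then for any interior vertex $w$ there would be a smaller proper $\{u,w\}$-fragment. So $P$ has two attachments. An admissible set other than $V(P)$ would again give a smaller proper fragment. By Lemma 3(1), $V(P)$ is therefore a core, and its torso is the skeleton of $P$.

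The pattern matches some $G\in D$. Lemma 2 with $S=\mathrm{att}(P)$ shows that $P$ fits a fragment $B$ of $G$. By Lemma 3(3), the skeleton of $P$ is isomorphic to the torso of the core of $B$, respecting labels and attachments. ∎

All hypotheses of Lemma 5 now hold.

**Theorem 2.** *If $\mathcal C$ excludes a fixed minor, then FGP$(\mathcal C,2)$ is solvable with polynomial delay and polynomial space.*

### 5.2 Outerplanar patterns and bounded degree

Fix $r\ge2$ and $b$, and let $D$ consist of arbitrary data graphs of maximum degree at most $b$. A vertex of a frequent pattern lies in at most $b+1$ items, since each of these items, except a terminal variable, uses an edge at its image. We call an outerplanar $r$-port pattern with this property *eligible*. For eligible $p$, the graph $I^*(p)$ has treewidth at most two and maximum degree at most $b'=\max(b+1,r)$.

The next lemma uses the standard dynamic programming for hyperedge replacement on graphs of bounded degree; compare Lautemann [8].

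**Lemma 7.** *Whether an eligible pattern matches a graph $G$ of maximum degree at most $b$ can be decided in polynomial time.*

*Proof.* For a set $W$ of items, let $\partial W$ consist of the vertices lying both in an item of $W$ and in an item outside $W$. A tree decomposition of $I^*(p)$ of width two gives a rooted binary tree whose leaves are the items, such that the set $W$ below each node has $|\partial W|\le3r$.

In a realization, the image of such a $W$ consists of $\varphi(\partial W)$ and some $\varphi(\partial W)$-fragments, except at the root, where it is $G$. There are at most $3rb$ such fragments. So there are polynomially many possible pairs of a boundary map and an image.

We compute bottom-up which pairs come from a realization of the subpattern $W$ in that image. At a leaf, try all images of its at most $r$ vertices. At a node with children $W_1,W_2$, combine two pairs if their maps agree on $\partial W_1\cap\partial W_2$, and their images are edge-disjoint and share exactly the images of those vertices. ∎

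**Lemma 8.** *There is a constant $c_0=c_0(r,b)$ with the following property. In every eligible pattern $p$ with more than $c_0$ vertices, there is a set $Z$ of at most $r$ vertices such that some component of $I^*(p)-Z$ has at most $c_0$ nodes and contains a vertex of $p$.*

*Proof.* Put $c=(r+1)(b+2)$ and $c_0=5+3b'c$. Take a rooted tree decomposition of $I^*(p)$ with bags of size at most three, in which adjacent bags share at most two nodes. For a tree node $\tau$, let $V_\tau$ be the set of nodes occurring only in the subtree at $\tau$. Choose a lowest $\tau$ such that $V_\tau$ induces a component $K$ with at least $c$ nodes.

Then $|N(K)|\le2$. Removing the bag of $\tau$ splits $K$ into at most $3b'$ components, each with fewer than $c$ nodes. Hence $|K|\le3+3b'c$. Every item in $K$ is adjacent to a vertex in $K$, so $K$ contains at least $c/(b+2)=r+1$ vertices of $p$.

Put into $Z$ every vertex of $p$ in $N(K)$. For every item in $N(K)$, split its vertices into those inside and those outside $K$, and put a smaller part into $Z$. Each of the at most two nodes of $N(K)$ contributes at most $r/2$ vertices, so $|Z|\le r$. Some vertex of $p$ lies in $K\setminus Z$, and its component in $I^*(p)-Z$ is contained in $K\cup N(K)$. ∎

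**Theorem 3.** *For fixed $r$ and $b$, the frequent outerplanar $r$-port patterns of arbitrary data graphs of maximum degree at most $b$ can be enumerated with polynomial delay and polynomial space.*

*Proof.* Apply Lemma 5, testing solutions by Lemma 7. The roots are the solutions with at most $c_0$ vertices.

For a larger solution, find a component $K_0$ as in Lemma 8 by trying all sets $Z$. Absorb its items into $N(K_0)$, which is a nonempty subset of $Z$. The result has fewer vertices and is frequent by Lemma 1. It is outerplanar, because its incidence graph is a minor of $I(p)$. This is the parent.

The candidates for a solution are obtained by gluing a pattern with at most $c_0+r$ vertices onto the ports of a variable, and keeping or deleting that variable. Only labels from $D$ are needed, so there are polynomially many. ∎

## 6 Hardness of Frequent Graph Pattern Problem

We use a familiar argument from [9]. Suppose that an NP-hard problem is reduced to mining so that the answer can be read from the output, and negative instances have polynomially bounded output. Run an output-polynomial algorithm for the time that it could need on a negative instance. If it stops, read the answer, and otherwise answer yes. Thus such an algorithm would imply P = NP.

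In particular, it suffices to prove that, for some constant $c$, it is NP-hard to decide whether a frequent pattern with more than $c$ vertices exists. There are only polynomially many patterns with at most $c$ vertices and labels from $D$.

### 6.1 Three or more ports on outerplanar graphs

Fix $r\ge3$, and put $s=r-1$ and $d=3(s-1)$. For $m>d+3$ define
$$Y=C_m\mathbin{\square}K_{s-1},\qquad X=\text{the line graph of }Y,\qquad F=X\mathbin{\square}K_s,$$
where $\square$ is the Cartesian product. The graph $Y$ is $s$-regular, and $F$ consists of $s$ copies of $X$, called *layers*.

A *cell* of $F$ is either the set of the $s$ copies of one vertex of $X$, or the set, in one layer, of the $s$ edges at one vertex of $Y$. Cells are cliques of size $s$. Every vertex of $F$ lies in exactly three cells and every edge in exactly one. So $F$ is connected and $d$-regular.

**Lemma 9.** *If $A\subseteq V(F)$, $|A|\ge2$ and $|N(A)|\le d$, then at most $d$ vertices lie outside $A\cup N(A)$.*

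*Proof.* We first show that every separator of $X$ has at least $2s-2$ vertices. It suffices to show that every cut of $Y$ with at least two vertices on each side has at least $2s-2$ edges.

The graph $Y$ consists of $s-1$ copies of $C_m$ and $m$ copies of $K_{s-1}$. If the cut splits all these cycles, we are done. Otherwise one side contains a whole cycle; let $R$ be the other side. If $R$ also contains a whole cycle, the cut has at least $m$ edges. If not, every cycle meeting $R$ contributes at least two edges, and a clique meeting $R$ in $a\ge1$ vertices contributes $a(s-1-a)\ge s-2$. When $R$ meets two cliques, the total is at least $2+2(s-2)$. When $R$ lies in one clique, we have $2\le a\le s-2$ and the total is $a(s+1-a)\ge2s-2$.

Now put $Z=N(A)$ and $B=V(F)\setminus(A\cup Z)$. A layer meeting both $A$ and $B$ contains at least $2s-2$ vertices of $Z$. Since $4s-4>d$, there is at most one such layer. It is also impossible that one layer misses $A$ and another misses $B$, because one of the more than $d$ disjoint edges between them would avoid $Z$ and join $A$ to $B$. Hence $A$ or $B$ lies within one layer.

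If $B$ does, its copies in another layer belong to $Z$, so $|B|\le d$. If $A$ does, it has $(s-1)|A|$ neighbors in the other layers, so $|A|\le3$. Its layer has more than $d+3$ vertices and therefore meets $B$. Then $|Z|\ge(2s-2)+2(s-1)>d$, a contradiction. ∎

**Word graphs.** Given a list of words over the alphabet $V(F)$, make a path
$$z_0\,x_1\,z_1\,x_2\cdots x_\ell\,z_\ell$$
for each word of length $\ell$. The vertices $x_i$ are labeled with the letters of the word. The *spacers* $z_i$ receive a special label. Add a *hub*, labeled $*$, adjacent to every other vertex, and give all edges the same label. The resulting *word graph* is outerplanar, and every occurrence of a letter has degree three.

Let $p_F$ be the pattern on $V(F)\cup\{*\}$ in which each vertex is labeled by its name, there are no edges, and the variables are the sets $C\cup\{*\}$ for all cells $C$. It is an $r$-port pattern.

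**Lemma 10.** *Suppose that one occurrence of every letter of $V(F)$ can be chosen in a word graph so that the chosen letters of each word, in order, form an induced path of $F$, possibly empty. Then $p_F$ matches the word graph.*

*Proof.* Map the vertices of $p_F$ to the hub and the chosen occurrences. Call the components left after deleting these vertices *gaps*. Each chosen $x$ has three routes to the hub: the direct edge, the gap on its left and the gap on its right.

Assign a gap between consecutive chosen letters $x,y$ to the cell containing the edge $xy$. Two such gaps at $x$ receive different cells, since the path is induced. Assign the remaining routes at $x$ bijectively to the remaining cells containing $x$. Assign a path with no chosen letter to any cell. Each gap takes all its incident edges with it. The subgraph assigned to each variable is connected through the hub and contains exactly the required ports. ∎

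**Test graphs.** Consider all distinct $x,y\in V(F)$ and all $Z\subseteq V(F)\setminus\{x,y\}$ with $|Z|\le d$ such that $F-Z$ contains an $x$–$y$ path. For each such triple choose a shortest such path, which is induced in $F$. The corresponding *test graph* is the word graph with this path as one word and every other vertex of $F$ as a one-letter word. Its spacers have label $0$.

There are polynomially many test graphs, and $p_F$ matches all of them by Lemma 10. The next lemma shows that they force every large common pattern to contain the structure of $F$. For a pattern on a subset of $V(F)\cup\{*\}$, let $\Gamma(x)$ be the set of letters $y\ne x$ such that some variable contains $*$, $x$ and $y$.

**Lemma 11.** *Let $p$ be an $r$-port pattern without spacer labels that has more than $2d+2$ vertices and matches all test graphs. Identify its vertices with their labels. Then $V(p)=V(F)\cup\{*\}$, and $\Gamma(x)=N_F(x)$ for every $x\in V(F)$.*

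*Proof.* The labels of $p$ are distinct, since only the spacer label is repeated in a test graph. If $*\notin V(p)$, then by Lemma 1 all vertices of $p$ are ports of the variable covering the hub. This is impossible because $r\le2d+2$. Put $U=V(p)\setminus\{*\}$, so that $|U|>2d+1$.

Let $x\in U$. Its image has degree three, so at most three variables contain both $x$ and $*$. Hence $|\Gamma(x)|\le3(r-2)=d$. Lemma 1, applied to the part of a path between two image vertices, also gives the following property of any realization of $p$ in any word graph:

$(\dagger)$ If the images of $x,y\in U$ are consecutive image vertices in one word, then $y\in\Gamma(x)$.

Let $A$ be the component of $F-\Gamma(x)$ containing $x$. Suppose that $A$ contains another $y\in U$, and consider the test graph for $(x,y,\Gamma(x))$. By $(\dagger)$, the first vertex of $U$ after $x$ on its path belongs to $\Gamma(x)$. But this path avoids $\Gamma(x)$. Therefore $A\cap U=\{x\}$.

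We have $N(A)\subseteq\Gamma(x)$. If $|A|\ge2$, Lemma 9 gives $|U|\le1+2d$, a contradiction. So $A=\{x\}$ and $N_F(x)\subseteq\Gamma(x)$. Since $|N_F(x)|=d$, it follows that $N_F(x)=\Gamma(x)\subseteq U$. As $F$ is connected, $U=V(F)$. ∎

**Theorem 4.** *Let $\mathcal O$ be the class of outerplanar graphs, with unrestricted vertex labels. For every fixed $r\ge3$, FGP$(\mathcal O,r)$ has no output-polynomial algorithm unless P = NP, even for $t=1$.*

*Proof.* Satisfiability is NP-complete when each Boolean variable occurs at most three times [15]. By eliminating pure literals, changing signs and repeating literals, we may assume that each has exactly two positive occurrences and one negative occurrence. Let $\Phi$ be such a formula, with no empty clause.

Take $m$ sufficiently large, linear in the size of $\Phi$. Choose distinct vertices of $F$, namely $a_\xi,b_\xi$ for each Boolean variable $\xi$ and one *clause letter* for each clause, so that the edges of $F$ among them are exactly the pairs $a_\xi b_\xi$. This can be done greedily, because $F$ has constant degree.

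Build a word graph $G_\Phi$ with spacer label $1$. For each $\xi$ it has the three words
$$a_\xi b_\xi c,\qquad a_\xi c',\qquad b_\xi c'',$$
where $c$ is the letter of the clause with the negative occurrence, and $c',c''$ are the letters of the clauses with the positive occurrences. We call the first word *negative* and the others *positive*. Every vertex of $F$ not chosen above forms a one-letter word.

Let $D$ consist of $G_\Phi$ and all test graphs. We claim that $\Phi$ is satisfiable if and only if some $r$-port pattern with more than $2d+2$ vertices matches all of $D$.

Take a satisfying assignment. If $\xi$ is true, choose $a_\xi,b_\xi$ in its negative word. Otherwise choose them in its positive words. Choose each clause letter in the word of a true literal of that clause; no other letter of that word has been chosen. By Lemma 10, $p_F$ matches $G_\Phi$, and hence all of $D$.

Conversely, let $p$ be such a pattern. It has no spacer label, since $G_\Phi$ and the test graphs use different ones. By Lemma 11, a realization in $G_\Phi$ chooses one occurrence of every letter. By Lemma 11 and $(\dagger)$, consecutive chosen letters in a word are adjacent in $F$. So if the clause letter of a word is chosen, no other letter of that word is.

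Set $\xi$ true exactly when a clause letter is chosen in one of its positive words. In that case $a_\xi$ or $b_\xi$ must be chosen in its negative word, so the clause letter of the negative word is not chosen. Hence every clause is satisfied by the literal in whose word its letter is chosen. ∎

### 6.2 Planar patterns and bounded degree

The preceding proof uses unbounded degrees and an unbounded alphabet, and does not require the patterns to be planar. On planar data, all three features can be avoided.

**Theorem 5.** *Fix $r\ge3$. Unless P = NP, neither the frequent $r$-port patterns nor the frequent planar $r$-port patterns can be enumerated in output-polynomial time for planar data graphs of maximum degree four. This holds even when the treewidth and the number of labels are bounded by constants depending on $r$.*

*Proof.* Let $(J,\ell)$ be an instance of Independent Set [2], with $\ell\ge2$ and $E(J)\ne\emptyset$. Put $g=r^2+1$ and $M=2rg$. Take a rectangular grid $R$ with $g$ rows. For each edge of $J$, reserve a *site* of $r-1$ consecutive vertices in the top row. Leave $g$ unreserved vertices between consecutive sites and at both ends.

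For each $i\in V(J)$, make a copy $G_i$ of $R$. At the site of an edge $ij$ with $i<j$, *mark* the first vertex in $G_i$ and the other $r-2$ vertices in $G_j$. The label of a vertex consists of its row, its column modulo $M$, and whether it is marked. All edges have the same label. Let $D$ consist of these graphs and let $t=\ell/|V(J)|$.

Suppose that $Q$ is an independent set of size $\ell$. At each site, the vertices marked in the graphs $G_i$ with $i\in Q$ form a segment of at most $r-2$ vertices, which has at most $r$ neighbors. In the unmarked grid, replace each such nonempty segment by a variable on its neighbors. This gives a frequent planar pattern with more than $r^2$ vertices.

Conversely, let an $r$-port pattern $p$ with more than $r^2$ vertices match $G_i$ for all $i$ in a set $Q$ of size $\ell$. We show that $Q$ is independent.

*The uncovered components are small.* For a realization $\varphi$, let $K$ be a component of $R-\varphi(V(p))$. By Lemma 1, $|N(K)|\le r$. The rows and columns avoiding $N(K)$ form a connected set that omits at most $r^2$ vertices. This set cannot lie in $K$, since $|V(p)|>r^2$. Hence it is disjoint from $K$, and $|K|\le r^2$. It follows that the images of two vertices in a common item are at distance less than $rg$.

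*All realizations have the same vertex map.* Let $\varphi,\varphi'$ be realizations in two data graphs. The two images of a vertex $x$ have the same row, and their columns differ by a multiple $\delta(x)$ of $M$. If $x,y$ lie in a common item, then $|\delta(x)-\delta(y)|<M$. So $\delta$ is constant, because $p$ is connected. Both images meet the first column, which has more than $r^2$ vertices. Thus $\delta=0$ and $\varphi=\varphi'$.

Each position is marked in at most one data graph, and $|Q|\ge2$. Hence the common image avoids every position marked in some $G_i$ with $i\in Q$. If $Q$ contained both ends of an edge, its whole site would lie in one component $K$. Since $|K|<g$, the set $N(K)$ would contain a vertex below the site in each of its $r-1$ columns, and a vertex of the top row on each side. This contradicts $|N(K)|\le r$. ∎

### 6.3 The dichotomy

**Theorem 6.** *For the class $\mathcal G$ of all graphs, FGP$(\mathcal G,2)$ has no output-polynomial algorithm unless P = NP, even for two data graphs.*

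*Proof.* Let $J$, with $3n\ge6$ vertices, be an instance of Partition into Triangles [2]. Take two copies of $K_{3n}$ with a single vertex label, and let $t=1$. In the first copy, give label $0$ to the edges of $n$ disjoint triangles and label $1$ to the others. In the second, give label $0$ to the edges of $J$ and label $2$ to the others.

There are constantly many frequent patterns with at most two vertices. By Lemma 1, any other frequent pattern has all $3n$ vertices. Each pair of its vertices is then joined by exactly one link, and its edges have label $0$. Such a pattern is determined by a spanning subgraph of the $n$ triangles and the set of vertices with terminal variables. There are $64$ choices for each triangle, and so at most $(n+1)^{64}$ such patterns up to isomorphism. A pattern with $3n$ edges is frequent if and only if $J$ has a partition into triangles. ∎

Every minor-closed class other than $\mathcal G$ excludes some $K_k$. Theorems 2, 4 and 6 therefore give our main result.

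**Theorem 7.** *Let $\mathcal C$ be a minor-closed class containing all outerplanar graphs, with unrestricted labels, and fix $r\ge2$. If $r=2$ and $\mathcal C\ne\mathcal G$, then FGP$(\mathcal C,r)$ is solvable with polynomial delay and polynomial space. Otherwise it has no output-polynomial algorithm unless P = NP.*

## 7 Conclusion and Future Works

We have classified frequent graph pattern mining for every fixed port bound $r\ge2$ and every minor-closed class containing the outerplanar graphs. With two ports, block preservation is unnecessary, and outerplanarity can be replaced by the exclusion of any fixed minor. With three or more ports, unrestricted patterns are intractable already on outerplanar data. On data of bounded degree, outerplanar patterns are tractable and planar patterns are not. All the negative statements assume P ≠ NP.

The degrees of our polynomial bounds depend on the excluded minor, or on $r$ and $b$, and we have not implemented the algorithms. For $r\ge3$, we leave open the complexity of mining unrestricted patterns from outerplanar graphs when the degree or the alphabet is bounded. Finally, the graphs in Theorem 4 are subgraphs of fans, where a fan is a path together with a vertex adjacent to all its vertices. So the dichotomy holds for every minor-closed class containing all fans, and only the classes that exclude a fan remain to be classified.
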